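# A Class of Distributed Event-Triggered Consensus Algorithms with Tight Convergence Times on Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a graph-independent factor, the worst-case time that a class of event-triggered consensus algorithms needs to halve the disagreement. The agents are single integrators that communicate instantaneously over a fixed or switching weight-balanced digraph. Each agent uses only local data and a parameter $\tau_i\in(0,1)$. With $\tau=\max_i\tau_i$, the relative disagreement at time $t$ is at most $\exp(\frac\pi2-\frac{1-\tau}{1+\tau}\Psi t)$, where $1/\Psi$ is the $L_2$ gain of the consensus dynamics under continuous communication. On a fixed graph, $\Psi$ is at least the algebraic connectivity that governs earlier guarantees, and it can be larger by a factor proportional to the number of agents. The worst-case halving time has order $1/\Psi$ on every balanced network. The factor $\frac{1-\tau}{1+\tau}$ is optimal for the class when states are planar and graphs may switch. For scalar states on fixed graphs it is within a factor two of optimal. The class contains a dynamic trigger with a designable minimum inter-event time. Under a parameter condition it also contains the algorithms of Xu, Nowzari and Tian, even when they are tuned online.

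## 1. Introduction

In the average consensus problem, a group of agents must agree on the mean of their initial states by exchanging information with neighbors (Olfati-Saber & Murray, 2004). Event-triggered algorithms save messages by letting an agent broadcast only when a local condition is met; see Nowzari, Garcia and Cortés (2019) for a survey. It is natural to ask how much speed is lost in exchange.

For weight-balanced digraphs, Nowzari and Cortés (2016) gave a fully distributed trigger that excludes Zeno behavior and converges exponentially. Xu, Nowzari and Tian (2019) proposed a second trigger and a one-parameter class joining the two, and they left online tuning of the parameter for future work. Later designs use an internal variable, following Girard (2015). Yi, Liu, Dimarogonas and Johansson (2019) obtained exponential convergence on undirected graphs. Berneburg and Nowzari (2021) obtained a designable minimum inter-event time (MIET) on balanced digraphs, with asymptotic convergence.

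The explicit rates known to us for fully distributed triggers on balanced digraphs are governed by $\lambda_2$, the algebraic connectivity of the symmetrized graph. This number ignores edge directions, although well-chosen directions can accelerate averaging quadratically (Diaconis, Holmes & Neal, 2000; Jung, Shah & Shin, 2010). These guarantees therefore do not show whether the acceleration survives asynchronous triggering.

We show that it does. Our results are the following.

1. We define a class of algorithms by one inequality that each agent can check. On fixed or switching balanced digraphs, all of them converge with exponent $\frac{1-\tau}{1+\tau}\Psi$ and prefactor $e^{\pi/2}$ (Theorem 5.3). One member, **Algorithm 3**, has the same range of MIETs as the algorithm of Berneburg and Nowzari.
2. On each such network, the worst-case halving time of each member is $1/\Psi$ up to factors depending only on $\tau$ (Theorem 5.4).
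3. On a family of fixed graphs with $N$ agents, the guaranteed convergence time falls from order $N^2$ to order $N$ (Proposition 8.1). For planar states on switching graphs, the constant $\frac{1-\tau}{1+\tau}$ cannot be increased (Proposition 8.2).
4. Under a parameter condition, the new rate applies to the class of Xu et al. with arbitrary tuning at broadcast times (Corollary 6.2). For their second trigger, with scalar states on fixed strongly connected digraphs, we also find the exact range of thresholds that guarantees convergence (Theorem 6.3).

The main proof extends the weighted energy argument of Wei (2021), which concerns linear time-invariant contraction semigroups and builds on Helffer and Sjöstrand (2010). The new step is to control the sampling error, with no graph-dependent loss, through the dissipation of an adjoint trajectory.

Sections 2 and 3 give the background and the problem. Section 4 reviews the earlier triggers and designs Algorithm 3, and Section 5 analyzes it. Section 6 describes other members of the class. Section 7 treats clock synchronization, Section 8 gives examples, and Section 9 concludes.

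**Notations:** $|\cdot|$ is the Euclidean norm on $\mathbb R^m$, $\mathbf 1_N$ is the all-ones vector, and $\mathrm i=\sqrt{-1}$. An $N\times N$ matrix acts on $(\mathbb R^m)^N$ blockwise. The subscripts min and max denote extremes over the agents. Differential relations hold almost everywhere.

## 2. Preliminaries

Consider a digraph on $N\ge2$ vertices with weights $w_{ij}(t)\ge0$. The weights are piecewise constant and right-continuous, with finitely many switches in bounded intervals. Let $d_i^{out}=\sum_jw_{ij}$ and $L=D^{out}-W$. Throughout, we assume that there are constants $\mu_i,d_i>0$ such that

$$\mu^TL(t)=0,\qquad d_i^{out}(t)\le d_i\qquad\text{for all }t\ge0. \tag{1}$$

The main case is the weight-balanced one, in which we take $\mu=\mathbf 1_N$. Every fixed strongly connected digraph also satisfies (1), as used by Yi, Lu and Chen (2014). On a fixed strongly connected digraph we take $d_i=d_i^{out}$. If it is also balanced, $\lambda_2$ and $\lambda_N$ denote the second smallest and the largest eigenvalue of $(L+L^T)/2$.

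On $(\mathbb R^m)^N$ define

$$\langle p,v\rangle=\sum_i\mu_ip_i^Tv_i,\qquad \|v\|^2=\langle v,v\rangle,\qquad \|v\|_D^2=\sum_i\mu_id_i|v_i|^2 .$$

Both $L$ and its adjoint $L^*$ map into the disagreement space $\mathcal X=\{v:\sum_i\mu_iv_i=0\}$. Put $\mathcal Q(p)=\sum_{i,j}\mu_iw_{ij}|p_i-p_j|^2$. Since $\sum_i\mu_iw_{ij}=\mu_jd_j^{out}$, we have

$$2\langle p,Lp\rangle=\mathcal Q(p),\qquad \langle p,Lz\rangle=\sum_{i,j}\mu_iw_{ij}(p_j-p_i)^Tz_j. \tag{2}$$

The Cauchy–Schwarz inequality then gives

$$|\langle p,Lz\rangle|\le\mathcal Q(p)^{1/2}\|z\|_D. \tag{3}$$

Let $\Phi(t,s)$ be the transition map of $\dot v=-L(t)v$ on $\mathcal X$, and let

$$\beta(t)=\sup_{s\ge0}\|\Phi(s+t,s)\|.$$

The function $\beta$ is submultiplicative. By (2), it is nonincreasing and at most $1$.

For a horizon $T$, write $[v]=(\int_0^T\|v\|^2dt)^{1/2}$, and define $[v]_D$ likewise. Let $\Psi\ge0$ be the largest number such that

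$$\Psi\,[v]\le[\dot v+Lv] \tag{4}$$

for all $T>0$ and all Lipschitz $v:[0,T]\to\mathcal X$ with $v(0)=0$. Thus $1/\Psi$ is the $L_2$ gain of the continuous dynamics on $\mathcal X$.

For a fixed strongly connected digraph, $\Psi$ is the minimum over $\omega\in\mathbb R$ of the smallest singular value of $L+\mathrm i\omega I$ on the complexification of $\mathcal X$. This is the complex stability radius (Hinrichsen & Pritchard, 1986) and the quantity used by Wei (2021). Our proofs need only (4).

**Lemma 2.1.** *(i) $1/\Psi\le\int_0^\infty\beta(t)\,dt$. In particular, $\Psi\ge\lambda_2$ on a fixed, balanced, strongly connected digraph. (ii) In the balanced case, $\Psi\le2d_{\min}$.*

*Proof.* (i) If $a=\dot v+Lv$, then $\|v(t)\|\le\int_0^t\beta(t-s)\|a(s)\|ds$. Young's convolution inequality gives the first claim. The second follows from $\beta(t)\le e^{-\lambda_2t}$.

(ii) Place a unit vector at agent $i$ and zero elsewhere, and subtract the mean to obtain $v_0\in\mathcal X$. Then $\|v_0\|^2\ge1/2$ and $\|L(t)v_0\|^2\le2d_i^2$. Taking $v(t)=tv_0$ in (4) gives $\Psi\le2d_i+\sqrt3/T$. Now let $T\to\infty$. ∎

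## 3. Problem Statement

Agent $i$ has a state $x_i\in\mathbb R^m$, where $m=1$ is the usual case. It listens to the agents $j$ with $w_{ij}>0$ and runs

$$\dot x_i=u_i=-\sum_jw_{ij}(\hat x_i-\hat x_j), \tag{5}$$

where $\hat x_i$ is the value of $x_i$ at its most recent broadcast.

All agents broadcast at the starting time. Communication is instantaneous and exact, and agents whose conditions hold at the same instant broadcast simultaneously. Signals are right-continuous. When a new link appears, the listener obtains the stored value $\hat x_j$; this handover is not counted as a broadcast. An *execution* is a solution defined for all later times, with finitely many broadcasts in bounded intervals.

Define

$$e_i=\hat x_i-x_i,\qquad \phi_i=\sum_jw_{ij}|\hat x_i-\hat x_j|^2 .$$

By Cauchy–Schwarz,

$$|u_i|^2\le d_i\phi_i. \tag{6}$$

The average $\sum_i\mu_ix_i/\sum_i\mu_i$ is conserved. Let $\bar x$ be the vector whose blocks all equal this average, and put $\xi=x-\bar x\in\mathcal X$. Then

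$$\dot\xi+L\xi=-Le. \tag{7}$$

Our first goal is a trigger that uses only $d_i$, the agent's own weights and state, and received values. It should have a positive MIET and make $\xi$ decay at a fixed fraction of the rate $\Psi$. Our second goal is to extend the rate guarantee to a class that includes the earlier algorithms.

## 4. Distributed Trigger Design

### 4.1 Related work

Xu et al. (2019) consider scalar states on a fixed, balanced, strongly connected digraph. In their **Combined Algorithm**, agent $i$ broadcasts when $e_i\ne0$ and

$$|e_i|^2\ge\sigma_i\Big[\lambda\frac{\phi_i}{4d_i}+(1-\lambda)\nu_i\frac{|u_i|^2}{d_i^2}\Big]. \tag{8}$$

Here $\sigma_i\in(0,1)$, $\lambda\in[0,1]$, and

$$\nu_i=\frac{2\delta_ib_ic_id_i}{b_i+c_i},\qquad \delta_i=1-\frac{d_ib_i}2-\sum_j\frac{w_{ij}c_j}2,\qquad 0<b_i,c_j<\frac1{d_i}.$$

An agent also rebroadcasts if it receives a message less than $\varepsilon_i$ time units after its own last broadcast, where $\varepsilon_i>0$ is small. The choice $\lambda=1$ is **Algorithm 1**, due to Nowzari and Cortés (2016). The choice $\lambda=0$ is **Algorithm 2**.

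We always have $0<\nu_i<1$, because $\nu_i$ is $\delta_i$ times the harmonic mean of $d_ib_i$ and $d_ic_i$. If the $c_j$ have a common value $c$, then with $S=d_i(b_i+c)$,

$$\nu_i\le(2-S)S/4\le1/4. \tag{9}$$

For Algorithm 1, the proof of Theorem 5.3 in Nowzari and Cortés (2016) gives $\|\xi\|$ the decay exponent

$$\frac{(1-\sigma_{\max})\lambda_2}{2\big(1+\sqrt{\sigma_{\max}\lambda_N/(2d_{\min})}\big)^2}.$$

For Algorithm 2, the exponent obtained in Theorem 5.2 of Xu et al. is also below $\frac12(1-\sigma_{\max})\lambda_2$. Their argument differentiates $\frac12x^TL^Tx$ as $x^TL^T\dot x$, an identity that requires a symmetric $L$. We do not rely on it.

Berneburg and Nowzari (2021) integrate $\sigma_i\phi_i+2e_iu_i$ and broadcast when the integral is zero and $e_i\ne0$. This gives the MIET $\sigma_i/d_i$. Their convergence result is asymptotic, and a timeout is added so that the true states converge (Theorem V.3 and Remark V.4 of the arXiv version).

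### 4.2 Proposed new algorithm

We keep the form of the Berneburg–Nowzari event but change the internal variable, adding a discount and a charge for the error. Agent $i$ chooses $\tau_i\in(0,1)$ and integrates

$$\dot\eta_i=-2\,\frac{1-\tau_i}{\tau_i}\,d_i\eta_i+\phi_i+2e_i^Tu_i-\frac{1-\tau_i^2}{\tau_i^2}\,d_i|e_i|^2, \tag{10}$$

starting from $\eta_i=0$. The variable $\eta_i$ does not jump at broadcasts.

> **Algorithm 3.** Agent $i$ runs (5) and (10). It broadcasts $x_i$ as soon as $\eta_i\le0$ and $e_i\ne0$.

Equation (10) defines $\eta_i$ along any execution, whether or not the agents compute it. We call an execution **admissible** if $\eta_i(t)\ge0$ for all $i$ and $t$. From now on,

$$\tau=\max_i\tau_i,\qquad r=\frac{1-\tau}{1+\tau},\qquad H=\sum_i\mu_i\eta_i,\qquad V=\|\xi\|^2+H.$$

**Lemma 4.1.** *Along an admissible execution,*

$$\dot V\le-\frac{4r}{(1-r)^2}\|e\|_D^2-\frac{4r}{1-r}\,d_{\min}H. \tag{11}$$

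*Proof.* By (2) and $x=\hat x-e$,

$$\frac d{dt}\|\xi\|^2=2\langle\hat x-e,u\rangle=-\sum_i\mu_i(\phi_i+2e_i^Tu_i).$$

Add the equations (10) with weights $\mu_i$, and use $\eta_i\ge0$ and $\tau_i\le\tau$. The result is (11), because $(1-\tau^2)/\tau^2=4r/(1-r)^2$ and $(1-\tau)/\tau=2r/(1-r)$. ∎

The two coefficients in (10) are matched so that the following bound holds.

**Lemma 4.2.** *Suppose that $e_i(t_0)=0$, $\eta_i(t_0)\ge0$, and agent $i$ does not broadcast in $(t_0,t_1)$. Then, regardless of the other agents' broadcasts,*

$$\eta_i(t)\ge\Big(\frac1{d_i(t-t_0)}-\frac1{\tau_i}\Big)|e_i(t)|^2\qquad\text{for }t_0<t<t_1.$$

*Proof.* See Appendix A. ∎

Table 1 compares the guarantees.

**Table 1.** Guarantees on a fixed, balanced, strongly connected digraph.

| Algorithm | Decay exponent of the disagreement | MIET |
|---|---|---|
| Algorithms 1 and 2, earlier analyses | below $\frac12(1-\sigma_{\max})\lambda_2$ | none given |
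| Berneburg and Nowzari (2021) | asymptotic convergence | $\sigma_i/d_i$ |
| Combined Algorithm with $\nu_i\le\frac14$, this paper | $(1-\sqrt{\sigma_{\max}})\Psi$ | none claimed |
| Algorithm 3 | $\frac{1-\tau}{1+\tau}\Psi$ | $\tau_i/d_i$ |

## 5. Stability Analysis of Algorithm 3

We first show that Algorithm 3 produces admissible executions. We then bound the convergence time of admissible executions from both sides.

**Proposition 5.1 (Minimum Inter-Event Time).** *Under (1), Algorithm 3 defines an admissible execution from every initial state. Consecutive broadcasts of agent $i$ are at least $\tau_i/d_i$ apart.*

*Proof.* **Step 1.** Until its triggering condition holds, agent $i$ has $\eta_i\ge0$. Otherwise there would be an interval $(t_0,t_1]$ on which $\eta_i<0$ and $e_i=0$, with $\eta_i(t_0)=0$. But (10) gives $\dot\eta_i>0$ on such an interval, a contradiction.

**Step 2.** If $e_i(t_0)=0$ and $\eta_i(t_0)\ge0$, Lemma 4.2 shows that the condition cannot hold in $[t_0,t_0+\tau_i/d_i)$. Applied at a broadcast, this gives the MIET.

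**Step 3.** After a broadcast instant, hold $\hat x$ fixed and let $t^*$ be the infimum of the times at which the condition of agent $i$ holds. If $t^*$ is finite, then $\eta_i(t^*)=0$ by Step 1 and continuity, and $e_i(t^*)\ne0$ by Step 2. Hence the infimum is attained, and the solution can be built one event at a time. The MIET excludes accumulation of events. ∎

A direct use of (4) in (7) would bound the effect of $e$ by $[Le]/\Psi$. The next lemma improves the dependence from $\Psi^{-1}$ to $\Psi^{-1/2}$. This is what allows a trigger that does not know $\Psi$.

**Lemma 5.2.** *Let $0<\psi\le\Psi$. Let $f:[0,T]\to\mathcal X$ be Lipschitz with $f(0)=0$ and $\dot f+Lf=a-Lz$, where $a$ and $z$ are bounded and measurable. Then*

$$[f]\le\frac1\psi[a]+\sqrt{\frac2\psi}\,[z]_D.$$

*Proof.* Let $p:[0,T]\to\mathcal X$ solve $-\dot p+L^*p=f$ with $p(T)=0$. For every Lipschitz $v$ with $v(0)=0$, integration by parts gives

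$$\int_0^T\langle f,v\rangle\,dt=\int_0^T\langle p,\dot v+Lv\rangle\,dt. \tag{12}$$

Choose $v$ with $\dot v+Lv=p$. By (4), $[p]^2\le[f][v]\le[f][p]/\psi$, so $[p]\le[f]/\psi$. By (2),

$$\int_0^T\mathcal Q(p)\,dt=2\int_0^T\langle p,f+\dot p\rangle\,dt=2\int_0^T\langle p,f\rangle\,dt-\|p(0)\|^2\le\frac2\psi[f]^2.$$

Now take $v=f$ in (12) and use (3):

$$[f]^2=\int_0^T\langle p,a-Lz\rangle\,dt\le\frac1\psi[f][a]+\sqrt{\frac2\psi}\,[f][z]_D.\qquad∎$$

**Theorem 5.3 (Exponential Convergence).** *On a fixed or switching weight-balanced digraph with $d_i^{out}(t)\le d_i$, every admissible execution satisfies*

$$\|x(t)-\bar x\|\le\exp\Big(\frac\pi2-\frac{1-\tau}{1+\tau}\,\Psi t\Big)\,\|x(0)-\bar x\|\qquad\text{for all }t\ge0. \tag{13}$$

*In particular, this holds for Algorithm 3. Under (1) alone, the same bound holds in the weighted norm, with $\Psi$ replaced by $\psi=\min\{\Psi,2d_{\min}\}$.*

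*Proof.* By Lemma 2.1, $\psi=\Psi$ in the balanced case, so it suffices to prove the last statement. Fix $T>0$. The function $V$ is nonincreasing, $\|\xi\|^2\le V$, and $V(0)=\|\xi(0)\|^2$. We may therefore assume that $\ell:=r\psi T-\pi/2$ is positive.

**Step 1: a weighted inequality for $V$.** Let $\chi:[0,T]\to\mathbb R$ be Lipschitz with $\chi(0)=0$. By (7), $f=\chi\xi$ satisfies $\dot f+Lf=\dot\chi\xi-L(\chi e)$. Apply Lemma 5.2 and the inequality $(A+B)^2\le A^2/r+B^2/(1-r)$. With all integrals taken over $[0,T]$,

$$r\psi^2\int\chi^2\|\xi\|^2\le\int\dot\chi^2\|\xi\|^2+\frac{2r\psi}{1-r}\int\chi^2\|e\|_D^2. \tag{14}$$

Multiplying (11) by $(1-r)\psi/2$ and using $2d_{\min}\ge\psi$ gives

$$\frac{2r\psi}{1-r}\|e\|_D^2+r\psi^2H\le-\frac{(1-r)\psi}2\,\dot V.$$

Moreover, $-\int\chi^2\dot V=2\int\chi\dot\chi V-\chi(T)^2V(T)\le2\int\chi\dot\chi V$. Substituting into (14) yields

$$r\psi^2\int\chi^2V\le\int\dot\chi^2V+(1-r)\psi\int\chi\dot\chi V.$$

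This factors as

$$\int_0^T(\dot\chi-r\psi\chi)(\dot\chi+\psi\chi)\,V\,dt\ge0. \tag{15}$$

**Step 2: choice of the weight.** We use the weight of Wei (2021), rescaled and truncated. Put $\chi(t)=g(r\psi t)$, where

$$g(s)=\begin{cases}\sin s,&0\le s\le\pi/4,\\ e^{s-\pi/4}/\sqrt2,&\pi/4\le s\le\ell+\pi/4,\\ e^{\ell}\sin(s-\ell),&\ell+\pi/4\le s\le\ell+\pi/2.\end{cases}$$

The coefficient of $V$ in (15) is $r\psi^2(g'-g)(rg'+g)$. It is nonnegative on the first interval, zero on the second, and nonpositive on the third. Since $V(T)\le V\le V(0)$, we obtain $e^{2\ell}J_2V(T)\le J_1V(0)$, where

$$J_1=\int_0^{\pi/4}(\cos s-\sin s)(r\cos s+\sin s)\,ds,\qquad J_2=\int_0^{\pi/4}(\cos s-\sin s)(r\sin s+\cos s)\,ds.$$

Here $J_1>0$ and $J_2-J_1=(1-r)\int_0^{\pi/4}(\cos s-\sin s)^2ds\ge0$. Hence $V(T)\le e^{-2\ell}V(0)$, which proves the theorem. ∎

We next show that $1/\Psi$ is the correct time scale on each network. An *admissible algorithm* assigns an admissible execution, with fixed parameters $\tau_i$, to every starting time $s\ge0$ and every initial state. Let $\hat\beta(t)$ be the supremum of $\|\xi(s+t)\|/\|\xi(s)\|$ over these executions with $\xi(s)\ne0$. It is the event-triggered counterpart of $\beta(t)$. The worst-case halving time is $T_{1/2}=\inf\{t:\hat\beta(t)\le1/2\}$.

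**Theorem 5.4 (Two-Sided Comparison).** *Under (1), every admissible algorithm satisfies*

$$|\hat\beta(t)-\beta(t)|\le\tau\big(1-\hat\beta(t)\beta(t)\big)\qquad\text{for all }t\ge0. \tag{16}$$

*In the weight-balanced case,*

$$\frac r{2\Psi}\le T_{1/2}\le\frac{\pi/2+\ln2}{r\Psi}, \tag{17}$$

*where $T_{1/2}=\infty$ if $\Psi=0$.*

*Proof.* Take an execution starting at time $s$ with $\|\xi(s)\|=1$, and put $A=\|\xi(s+t)\|\le1$. Integrating (11) gives

$$\int_s^{s+t}\|e\|_D^2\le\frac{\tau^2}{1-\tau^2}(1-A^2).$$

For a unit vector $y\in\mathcal X$, let $p(t')=\Phi(s+t,t')^*y$ and $B=\|p(s)\|\le\beta(t)$. Then $\dot p=L^*p$, so $\int_s^{s+t}\mathcal Q(p)=1-B^2$. By (7), the derivative of $\langle p,\xi\rangle$ is $-\langle p,Le\rangle$. Thus (3) gives

$$\big|\langle y,\xi(s+t)\rangle-\langle p(s),\xi(s)\rangle\big|^2\le\frac{\tau^2}{1-\tau^2}(1-A^2)(1-B^2). \tag{18}$$

Note that $(1-A^2)(1-B^2)=(1-AB)^2-(A-B)^2$. Hence, whenever the left side of (18) is at least $(A-B)^2$, we have $|A-B|\le\tau(1-AB)$. Let $M(z)=(z+\tau)/(1+\tau z)$. On $[0,1]$ this function is increasing and satisfies $M(z)\ge z$.

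Given an execution with $A>0$, choose $y=\xi(s+t)/A$. Either $A\le B$, or the left side of (18) is at least $(A-B)^2$. In both cases $A\le M(B)$. Therefore $\hat\beta(t)\le M(\beta(t))$.

Given instead $s$ and $y$ with $B>0$, choose the initial state $\xi(s)=p(s)/B$. The same reasoning gives $B\le M(A)$. Therefore $\beta(t)\le M(\hat\beta(t))$. These two bounds are equivalent to (16).

If $\hat\beta(t)\le1/2$, then $1-\beta(t)\ge1-M(1/2)=(1-\tau)/(2+\tau)\ge r/2$. Lemma 2.1 and submultiplicativity give

$$\frac1\Psi\le\int_0^\infty\beta\le\frac t{1-\beta(t)}\le\frac{2t}r,$$

which is the lower bound in (17). The upper bound follows from Theorem 5.3. That theorem applies from any starting time $s$, because test functions in (4) can be extended by zero on $[0,s]$. ∎

The tightness in (17) concerns the halving time, which is a non-asymptotic relaxation time in the sense of Eberle and Lörler (2024). A particular execution may eventually decay with an exponent larger than $\Psi$.

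## 6. A Class of Event-Triggered Algorithms

Admissibility is a separate condition for each agent. Different agents may therefore follow different rules.

**Proposition 6.1.** *In any execution, agent $i$ has $\eta_i\ge0$ at all times if it does one of the following:*

*(a) it runs Algorithm 3, possibly with additional broadcasts;*

*(b) it broadcasts at arbitrary times, with gaps of at most $\tau_i/d_i$;*

*(c) it maintains $d_i|e_i|^2\le\theta_i^2\phi_i$, where $0<\theta_i<1/2$ and $\tau_i=\theta_i/(1-\theta_i)$.*

*Proof.* Case (a) is Step 1 of Proposition 5.1. Case (b) follows from Lemma 4.2 by induction over the broadcasts. In case (c), $(1-\tau_i^2)/\tau_i^2=(1-2\theta_i)/\theta_i^2$. By (6), the last three terms of (10) sum to at least $\phi_i-2\theta_i\phi_i-(1-2\theta_i)\phi_i=0$. ∎

**Corollary 6.2.** *Run the Combined Algorithm on a fixed, balanced, strongly connected digraph with all $\nu_i\le1/4$. Let each agent use its own $\lambda\in[0,1]$ and choose it anew, by any rule, at each of its broadcasts. Then there is no Zeno behavior, and*

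$$\|x(t)-\bar x\|\le e^{\pi/2-(1-\sqrt{\sigma_{\max}})\Psi t}\,\|x(0)-\bar x\|.$$

*Proof.* We exclude Zeno behavior by the synchronization idea of Nowzari and Cortés (2016). This part works for all $\nu_i>0$. By (6), the right side of (8) is at least $\kappa^2|u_i|^2$, for a constant $\kappa>0$ independent of $i$ and $\lambda$.

Suppose that broadcast instants first accumulate at $T<\infty$. Choose $t_1<T$ with $T-t_1<\min\{\kappa,\varepsilon_{\min}\}$, such that every agent that broadcasts in $(t_1,T)$ does so infinitely often. Once all these agents have broadcast after $t_1$, each of them rebroadcasts on every reception. Its input is then constant since its last broadcast $t_0$, so $|e_i|=(t-t_0)|u_i|$ with $t-t_0<\kappa$. No agent can then initiate a broadcast through (8) before $T$, a contradiction.

Since $\nu_i\le1/4$, the right side of (8) is at most $\sigma_i\phi_i/(4d_i)$. Proposition 6.1(c) applies with $\theta_i=\sqrt{\sigma_i}/2$, and then $r=1-\sqrt{\sigma_{\max}}$. ∎

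Since $1-\sqrt\sigma>\frac12(1-\sigma)$ and $\Psi\ge\lambda_2$, this exponent exceeds both exponents of Section 4.1 on every such graph.

By (9), the condition $\nu_i\le1/4$ holds whenever the $c_j$ are equal, but it can fail otherwise. The next theorem covers every parameter choice that Xu et al. allow for Algorithm 2, and it does not require balance. It does not give the rate $\Psi$.

**Theorem 6.3 (Exact Threshold for Algorithm 2).** *Let $m=1$ and let the digraph be fixed and strongly connected. Run (8) with $\lambda=0$, the rebroadcast rule, and arbitrary positive values of $\theta_i=\sqrt{\sigma_i\nu_i}$. If all $\theta_i<1$, then there is no Zeno behavior and $x(t)\to\bar x$ exponentially. If the $\theta_i$ have a common value $\theta\ge1$, convergence fails on a network of two agents.*

*Proof.* See Appendix B. ∎

The squared-error threshold of Algorithm 2 can thus be four times the one permitted by (9), and no larger in general.

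## 7. Case Study: Clock Synchronization

We use the offset-free model of Xu et al. (2019) on a fixed, balanced, strongly connected digraph. Sensor $i$ has a local clock $l_i=\gamma_it$ with unknown drift $\gamma_i>0$, and a virtual clock $T_i=\alpha_il_i$. It knows the ratios $\gamma_j/\gamma_i$ for its neighbors and runs

$$\frac{d\alpha_i}{dl_i}=-\sum_jw_{ij}\Big(\hat\alpha_i-\frac{\gamma_j}{\gamma_i}\hat\alpha_j\Big).$$

With $y_i=\gamma_i\alpha_i$, we have $T_i-T_j=t(y_i-y_j)$. Synchronization therefore requires a rate of convergence for $y$.

**Corollary 7.1.** *Let each sensor run Algorithm 3 in its local time, with state $\alpha_i$ and neighbor values $(\gamma_j/\gamma_i)\hat\alpha_j$. Its broadcasts are at least $\tau_i/d_i$ apart in local time, and*

$$|T_i(t)-T_j(t)|=O(te^{-r\psi t}),$$

*where $\psi\ge\gamma_{\min}\lambda_2$ is the constant of Theorem 5.3 for the weights $\gamma_iw_{ij}$.*

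*Proof.* Multiply the internal variable of sensor $i$ by $\gamma_i^2$. In absolute time, $y$ and these variables satisfy (5) and (10) with weights $\gamma_iw_{ij}$ and degrees $\gamma_id_i$. Condition (1) holds with $\mu_i=1/\gamma_i$, so Proposition 5.1 and Theorem 5.3 apply.

For $v\in\mathcal X$ with arithmetic mean $\tilde v$,

$$\|v\|^2\le\sum_i\frac{(v_i-\tilde v)^2}{\gamma_i}\le\frac{v^TLv}{\gamma_{\min}\lambda_2}=\frac{\langle v,\operatorname{diag}(\gamma)Lv\rangle}{\gamma_{\min}\lambda_2}.$$

Hence $\beta(t)\le e^{-\gamma_{\min}\lambda_2t}$ for the new weights, and their $\Psi$ is at least $\gamma_{\min}\lambda_2$. Lemma 2.1 for the original graph gives $2\gamma_id_i\ge\gamma_{\min}\lambda_2$. ∎

## 8. Examples

The first example shows that replacing $\lambda_2$ by $\Psi$ changes the order of the guarantee. It is a continuous-time version of the chain of Diaconis et al. (2000).

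Take $N=2n\ge8$ agents $(j,\pm)$ with $j\in\mathbb Z_n$. Agent $(j,\pm)$ listens to $(j\pm1,\pm)$ with weight $1$ and to $(j,\mp)$ with weight $1/n$. This digraph is balanced and strongly connected.

**Proposition 8.1.** *On this digraph, $\lambda_2\le8\pi^2/N^2$ and $\Psi\ge1/N$. For $\epsilon\in(0,1)$, Algorithm 3 with $\tau_i=1/2$ reaches relative error $\epsilon$ by time $3N(\frac\pi2+\ln\frac1\epsilon)$. Each agent makes at most $1+8N(\frac\pi2+\ln\frac1\epsilon)$ broadcasts by then.*

*Proof.* The test vector $\cos(2\pi j/n)$ gives $\lambda_2\le1-\cos(2\pi/n)\le8\pi^2/N^2$. On the Fourier mode $e^{\mathrm ij\varphi}$, with $\varphi\in\frac{2\pi}n\mathbb Z_n$, the Laplacian acts as

$$\Big(1-\cos\varphi+\frac1n\Big)I-K,\qquad K=\begin{pmatrix}\mathrm i\sin\varphi&1/n\\1/n&-\mathrm i\sin\varphi\end{pmatrix}.$$

For $\varphi=0$, the component in $\mathcal X$ decays with exponent $2/n$. If $\cos\varphi\le0$, the Hermitian part of the block is at least $I$.

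For every other mode, $|\sin\varphi|\ge4/n$. Then $K^2=-\omega^2I$ with $\omega^2=\sin^2\varphi-n^{-2}$, and $\|K\|^2/\omega^2\le5/3$. Thus $e^{Kt}=I\cos\omega t+(K/\omega)\sin\omega t$ has norm at most $\sqrt{8/3}<2$.

It follows that $\beta(t)\le2e^{-t/n}$, and Lemma 2.1 gives $\Psi\ge1/N$. Now apply Theorem 5.3 and Proposition 5.1 with $r=1/3$ and $d_i\le5/4$. ∎

The earlier exponents guarantee only a time of order at least $N^2\ln(1/\epsilon)$ on this graph. The second example concerns the constant in (13).

**Proposition 8.2.** *Fix $\tau\in(0,1)$ and let all $\tau_i=\tau$. In each case below, there are a balanced network, strongly connected at all times, and an admissible execution for which $e^{r'\Psi t}\|\xi(t)\|$ is unbounded.*

*(a) $r'>\frac{1-\tau}{1+\tau}$, with $m=2$ and a switching graph. The execution is generated by the trigger (8).*

*(b) $r'>1-\tau$, with $m=1$ and a fixed graph.*

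*Proof.* Let $N$ be a large prime, put $\varphi=2\pi/N$, and identify $\mathbb R^2$ with $\mathbb C$. In *stage $k$*, each agent $j\in\mathbb Z_N$ listens only to $j+k$, with weight $1$, for a time $h_k$. We take $d_i=1$.

In case (a), put $\theta=\tau/(1+\tau)$, fix $n\ge4$, and cycle through the stages $k=2,\dots,n$ with $h_k=\theta/k$. In case (b), use only $k=1$, with $h_1=\tau$. Define

$$h=\sum_kh_k,\qquad S_1=\sum_kkh_k,\qquad S_2=\sum_kk^2h_k,\qquad F(y)=\sum_kh_k(1-\cos ky).$$

**Step 1: the continuous dynamics.** All the Laplacians are circulant. Over any window of length $h$, the $l$th Fourier mode is multiplied by a number of modulus $e^{-F(l\varphi)}$. The function $F$ is even, $2\pi$-periodic, positive on $(0,\pi]$, and increasing just to the right of $0$. For large $N$, its minimum over the nonzero modes is therefore $F(\varphi)$. Hence $\beta(t)\le e^{-F(\varphi)\lfloor t/h\rfloor}$, and Lemma 2.1 gives

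$$\Psi\ge\frac{1-e^{-F(\varphi)}}h=\frac{S_2\varphi^2}{2h}(1+o(1))\qquad(N\to\infty).$$

**Step 2: the sampled dynamics.** Start from $x_j(0)=e^{\mathrm ij\varphi}$, and let all agents broadcast at the multiples of $h$. Each period multiplies the state by $q=1+\sum_kh_k(e^{\mathrm ik\varphi}-1)$, and

$$|q|^2=1-(S_2-S_1^2)\varphi^2+O(\varphi^3).$$

The decay exponent $-h^{-1}\ln|q|$ is thus at most $(1-S_1^2/S_2+o(1))\Psi$.

In case (b), $S_1^2/S_2=\tau$. The real part of the solution is a scalar execution with the same exponent, and it is admissible by Proposition 6.1(b).

In case (a), $S_1^2/S_2=2\theta(n-1)/(n+2)$, and $1-2\theta=r$. Choosing first $n$ and then $N$ large makes the exponent smaller than $r'\Psi$.

**Step 3: the trigger in case (a).** Here $\phi_j=|u_j|^2$. With $\nu_j=1/4$ and $\sigma_j=4\theta^2$, condition (8) reads $|e_j|\ge\theta|u_j|$ for every $\lambda$. During stage $k$ of the first period, for large $N$,

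$$|e_j|\le\theta(k-1)\varphi<2\theta\sin(k\varphi/2)=\theta|u_j|,$$

so no agent broadcasts. At time $h$ the graph returns to stage $2$. Then $|e_j|=\theta(n-1)\varphi+O(\varphi^2)>2\theta\varphi\ge\theta|u_j|$, so all agents broadcast. Later periods are scaled and rotated copies of the first. Thus (8) generates exactly the schedule of Step 2, and the execution is admissible by Proposition 6.1(c). ∎

For $\theta>1/2$, the construction in (a) gives $|q|>1$ when $n$ and $N$ are large. The restriction on $\theta_i$ in Proposition 6.1(c) therefore cannot be relaxed beyond $1/2$ in this generality.

## 9. Conclusion

On balanced digraphs, a locally checkable inequality keeps the worst-case halving time of event-triggered consensus within a graph-independent factor of its value under continuous communication. Algorithm 3 enforces this inequality with any MIET below $1/d_i$. The algorithms of Xu et al. satisfy it when $\nu_i\le1/4$, including under online tuning.

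Two questions remain open. For scalar states on fixed graphs, the best factor in (13) lies between $\frac{1-\tau}{1+\tau}$ and $1-\tau$, and we have not determined it. We also do not know whether Algorithm 2 converges at a rate comparable to $\Psi$ on fixed graphs when $1/2\le\theta_i<1$.

## Appendix A. Proof of Lemma 4.2

We compare with the solution of a scalar Riccati equation, a standard device for sampled-data systems (Nešić, Teel & Carnevale, 2009). Drop the index $i$ and put

$$a=\frac1{\tau_i},\qquad \zeta(t)=\frac1{d(t-t_0)}-a,\qquad G=\eta-\zeta|e|^2.$$

Then $\dot\zeta=-d(\zeta+a)^2$ and $\dot e=-u$. From (10) and (6),

$$\begin{aligned}\dot G+2(a-1)dG&=\phi+2(\zeta+1)e^Tu+d\big[(\zeta+a)^2-(a^2-1)-2(a-1)\zeta\big]|e|^2\\&=\phi+2(\zeta+1)e^Tu+d(\zeta+1)^2|e|^2\\&\ge\frac1d\,\big|u+d(\zeta+1)e\big|^2\ge0.\end{aligned}$$

Since $|e(t)|=O(t-t_0)$, we have $G(t)\to\eta(t_0)\ge0$ as $t\downarrow t_0$. Hence $G\ge0$ on $(t_0,t_1)$. ∎

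## Appendix B. Proof of Theorem 6.3

Zeno behavior was excluded in the proof of Corollary 6.2. For convergence we use a shrinking-interval argument in the spirit of Moreau (2004), applied to the true and broadcast states together.

**Step 1: nested intervals.** Let $\theta=\max_i\theta_i<1$ and $y_i=\sum_jw_{ij}\hat x_j/d_i$. Then $u_i=d_i(y_i-\hat x_i)$, and the trigger maintains

$$|e_i|\le\theta\,|y_i-\hat x_i|. \tag{19}$$

Since $y_i-x_i=(y_i-\hat x_i)+e_i$, we can write

$$\dot x_i=k_i(t)(y_i-x_i),\qquad \frac{d_i}2\le k_i(t)\le K:=\frac{d_{\max}}{1-\theta}.$$

Let $I(t)$ be the smallest interval containing all $x_i(t)$ and $\hat x_i(t)$. Between broadcast instants, $x_i$ moves toward the constant $y_i\in I(t)$ without crossing it. A broadcast only copies $x_i$ into $\hat x_i$. Hence the intervals $I(t)$ are nested.

**Step 2: uniform shrinking.** Fix a time at which $I$ is not a single point, and call it $0$. The dynamics and (19) are invariant under affine changes of the state, including reflections. We may thus assume that $I(0)=[0,1]$ and $x_1(0)\ge1/2$. For $t\ge0$,

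$$\frac d{dt}\big(e^{Kt}x_i\big)\ge\frac12e^{Kt}\sum_jw_{ij}\hat x_j\ge0. \tag{20}$$

Say that agent $i$ has property $(T,\epsilon)$ if $x_i(t)\ge\epsilon e^{-Kt}$ for all $t\ge T$. Agent $1$ has property $(0,1/2)$.

Suppose that agent $i$ has property $(T,\epsilon)$. Put $\epsilon_1=\epsilon e^{-KT}$ and $T'=T+d_i^{-1}\ln(4/\epsilon_1)$. We claim that

$$\hat x_i(t)\ge\frac\epsilon2e^{-Kt}\qquad\text{for all }t\ge T'. \tag{21}$$

This is clear if $i$ broadcasts in $[T,t]$. Otherwise $\hat x_i$ is constant on $[T,t]$, and it suffices to show that $\hat x_i\ge\epsilon_1/2$.

Suppose not. Then $z=x_i-\hat x_i$ satisfies $z(T)>\epsilon_1/2>\hat x_i$. While $z>\hat x_i$, inequality (19) gives $|y_i-\hat x_i|\ge z>\hat x_i$. Since $y_i\ge0$, this forces $y_i-\hat x_i\ge z$, so $\dot z\ge d_iz$. Therefore $z$ keeps increasing and $z(T')\ge2$, which is impossible in $[0,1]$. This proves (21).

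By (20) and (21), every agent $j$ with $w_{ji}>0$ has property $(T'+1,\,w_{ji}\epsilon/4)$. Strong connectivity now gives $T^*,\epsilon^*>0$, depending only on the weights and $\theta$, such that $I(T^*)\subset[\epsilon^*,1]$.

Thus the length of $I$ is multiplied by at most $1-\epsilon^*$ in every window of length $T^*$. The conserved weighted average lies in every $I(t)$, so $x(t)\to\bar x$ exponentially.

**Step 3: sharpness.** Take two agents with $w_{12}=w_{21}=1$, distinct initial states, and $\theta_1=\theta_2=\theta\ge1$. Both broadcast exactly at the multiples of $\theta$. Each period multiplies $x_1-x_2$ by $1-2\theta$, whose modulus is at least $1$. ∎
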